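# Oracle-Efficient Variance-Adaptive Linear Bandits with an Optimal Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit algorithm should incur little regret when the noise is small, even if it is never told the noise level. Kim, Yang and Jun (2022) proved a bound of $\tilde O(d^{1.5}\sqrt{\Lambda}+d^2)$ for an intractable algorithm, where $d$ is the dimension and $\Lambda$ is the sum of the unknown variances. Zhao et al. (2023) obtained $\tilde O(d\sqrt\Lambda+d)$ by inspecting every arm, which takes exponential time on general arm sets. In this paper, we obtain the optimal leading term with polylogarithmically many linear optimizations and $\tilde O(d^2)$ arithmetic operations per round. For any sequence of arm sets and noise distributions fixed in advance, our regret is $\tilde O(d\sqrt\Lambda+d\sqrt{\min\{d,\ln 2A\}})$, where $A\le\infty$ is the number of arms. This saves a factor of $\sqrt d$ in both terms of the bound of Kim et al., and in the leading term of noise-adaptive Thompson sampling. For adaptive environments, we show that $\tilde O(e^q)$ optimizations per round give regret $\tilde O(d^{1.5}\sqrt{(\Lambda+1)/q})$ for every $q\in[1,d]$. A lower bound matches the leading term for learners that query only the current arm set. Our main tool is a Gaussian probe whose covariance matrix is learned from the rewards.

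## 1 Introduction

Regret bounds that scale with variance can be far smaller than worst-case bounds. They are known for prediction with expert advice [11] and for multi-armed bandits [2], and in both cases the variances need not be known beforehand.

Linear bandits with changing arm sets have proved harder. Let $\sigma_k^2$ be the noise variance in round $k$, and let $\Lambda=\sum_{k=1}^K\sigma_k^2$. Zhang et al. [22] gave the first bound for unknown variances, $\tilde O(d^{4.5}\sqrt\Lambda+d^5)$. Kim, Yang and Jun [16, Theorem 1] improved it to $\tilde O(d^{1.5}\sqrt\Lambda+d^2)$, and asked both for the optimal rate and for a tractable algorithm. The SAVE algorithm of Zhao et al. [23] achieves $\tilde O(d\sqrt\Lambda+d)$, which answers both questions when the arms can be listed.

However, many arm sets are too large to list. Examples are paths, matchings and polytopes, over which linear functions are nevertheless easy to maximize. SAVE must decide whether some arm has a large elliptical norm, a problem that is NP-hard already on the hypercube. The Thompson sampling algorithm of Xu, Min and Wang [21] explores by random perturbation instead, but its regret bound is $\tilde O(d^{1.5}\sqrt\Lambda+d^{1.5})$.

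In this paper, we remove this factor of $\sqrt d$ from the leading term, using only linear optimization. Our results are as follows.

- **Oblivious environments (Theorem 1).** Polylogarithmically many oracle calls per round give regret $\tilde O(d\sqrt\Lambda+d^{1.5})$ on arbitrary compact arm sets. The variances may depend on both the round and the arm. With polynomially many arms, the bound is $\tilde O(d\sqrt\Lambda+d)$.
- **Adaptive environments (Theorems 2 and 3).** In the full model of [16], we give a trade-off between regret and oracle calls that runs from $d^{1.5}\sqrt\Lambda$ to $d\sqrt\Lambda$. It is optimal up to logarithms among learners that query only the current arm set.

The leading term of Theorem 1 cannot be improved beyond logarithms, because $\Omega(d\sqrt K)$ regret is unavoidable on a fixed arm set [8]. Our gain over SAVE is therefore computational. The price is obliviousness, larger logarithmic factors, and a larger lower-order term on very large arm sets, which matters only when $\Lambda<d$. We do not address the linear mixture MDP result of [16].

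Section 3 treats oblivious environments and Section 4 treats adaptive ones. Section 5 lists open problems.

**Related work.** For known variances, the rate $\tilde O(d\sqrt\Lambda+d)$ is due to Zhou and Gu [25]. Variance-dependent lower bounds appear in [12], and finer sample complexities for a fixed arm set in [24]. The classical oracle-efficient algorithms have regret $\tilde O(d^{1.5}\sqrt K)$ [8, 1]. Gopalan [9] recently reached the worst-case rate $O(d\sqrt K)$ on compact arm sets with one oracle call per round. For a single fixed arm set, Ito et al. [14] obtain second-order bounds in polynomial time. To our knowledge, no earlier oracle-efficient algorithm has leading term $d\sqrt\Lambda$ for changing arm sets and unknown variances.

Several of our ingredients come from earlier work. Levels that preserve independence are due to Auer [3] and Chu et al. [7]. Regression weights inverse to the uncertainty appear in He et al. [13], and related weights appear in SAVE. Gaussian widths normalized by estimated gaps, and their evaluation by linear optimization, come from Katz-Samuels et al. [15] and Wagenmaker et al. [20]. Lemma 2 is closely related to the matrix concentration that Goranci et al. [10] developed for adaptive row sampling. We prove the form that we need.

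## 2 Problem Definition

**Notations.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. Write $[n]=\{1,\dots,n\}$ and $\|x\|_W=\sqrt{x^\top Wx}$. The letter $c$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in $d$, $K$ and $1/\delta$. For $K\ge2$ and $\delta\in(0,1)$, set
$$L=\lceil\log_2K\rceil,\qquad \iota=\lceil\ln(20dK^2/\delta)\rceil .$$
Note that $L\le\min\{K,\iota\}$ and $\iota\ge\max\{5,\ln d\}$.

**Linear bandits.** In round $k\in[K]$, the environment selects a nonempty compact set $\mathcal X_k\subseteq\mathbb B$. The learner pulls $x_k\in\mathcal X_k$ and receives $r_k=x_k^\top\theta^*+\epsilon_k$, where $\theta^*\in\mathbb B$ is unknown. Let $\mathcal F_k$ contain everything up to and including the choice of $x_k$. We assume
$$|\epsilon_k|\le1,\qquad \mathbb E[\epsilon_k\mid\mathcal F_k]=0,\qquad \mathbb E[\epsilon_k^2\mid\mathcal F_k]=\sigma_k^2 .$$
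The variances are never revealed. The gap of an arm is $\Delta_k(x)=\max_{x'\in\mathcal X_k}(x'-x)^\top\theta^*\in[0,2]$, and the regret is $\mathcal R^K=\sum_k\Delta_k(x_k)$.

**The oracle.** In round $k$, the learner accesses only the current arm set, and only through a measurable map
$$O_k(v)\in\arg\max_{x\in\mathcal X_k}x^\top v .$$
It pulls one of the arms returned in that round.

**Environments.** In an *adaptive* environment, $\mathcal X_k$, $O_k$ and the noise law may depend on $\theta^*$ and on all past arms and rewards. This covers the model of [16].

In an *oblivious* environment, the triples $(\mathcal X_k,O_k,F_k)_{k\in[K]}$ are arbitrary but fixed in advance, and $\epsilon_k=F_k(x_k,U_k)$. Here $F_k$ is measurable, and the $U_k$ are independent uniform variables, independent of the learner's random draws. Thus $\sigma_k^2$ is an unknown function of $(k,x_k)$. In both cases $\Lambda$ may be random, and our bounds involve its realized value.

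## 3 Oracle-Efficient Variance-Adaptive Linear Bandits

Our algorithm, VARP (variance-adaptive random probing), keeps one estimate $\hat\theta_\ell$ for each level $\ell\in[L]$. Before trusting $\hat\theta_\ell$, it draws Gaussian probes that imitate the error of $\hat\theta_\ell$, and tests whether such an error would matter on the current arm set. If it would, the oracle has returned an arm worth exploring. A coin then assigns the reward either to estimating $\theta^*$ or to estimating the noise covariance.

> **Algorithm 1: VARP**
>
> **Input:** a number of probes $N$ and a rule for the probe covariance $\Gamma_\ell$.
>
> **Initialize:** $W_\ell=I$, $y_\ell=0$, $S_\ell=0$, $a_\ell=0$ and $\psi_\ell=0$ for $\ell\in[L]$. Throughout, $\hat\theta_0=0$ and $\hat\theta_\ell=W_\ell^{-1}y_\ell$.
>
> **For** $k=1,\dots,K$:
>
> 1. For $\ell=1,\dots,L$, compute $x^0=O_k(\hat\theta_{\ell-1})$ and repeat the following $N$ times. Draw $g\sim\mathcal N(0,\Gamma_\ell)$, compute $x^\pm=O_k(\hat\theta_{\ell-1}\pm g)$, and raise an *alarm* if
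> $$(x^+-x^-)^\top g>(2x^0-x^+-x^-)^\top\hat\theta_{\ell-1}+2^{-\ell}.\tag{1}$$
> At the first alarm, set $\ell_k=\ell$ and go to step 3.
> 2. If there was no alarm, set $\ell_k=L+1$, pull $O_k(\hat\theta_L)$, and end the round.
> 3. Pull the arm $x_k\in\{x^+,x^-\}$ with the larger $W_\ell^{-1}$-norm. Set
> $$u_k=\|x_k\|_{W_\ell^{-1}},\qquad v_k=x_k/u_k,\qquad \eta_k=r_k-x_k^\top\psi_\ell .$$
> 4. Draw a fair coin $b_k\in\{0,1\}$.
>    - If $b_k=1$, add $x_kx_k^\top/u_k$ to $W_\ell$ and $r_kv_k$ to $y_\ell$.
>    - If $b_k=0$, add $\eta_k^2v_kv_k^\top$ to $S_\ell$ and $\eta_k^2$ to $a_\ell$, and replace $\psi_\ell$ by $\Pi(\psi_\ell+\eta_kx_k)$.

An alarm forces $x^+\ne x^-$, so $u_k\in(0,1]$. In this section we use
$$N=2\iota,\qquad \Sigma_\ell=2S_\ell+18\iota W_\ell,\qquad \Gamma_\ell=300^2\,\iota\,W_\ell^{-1}\Sigma_\ell W_\ell^{-1}.\tag{2}$$
A round then takes at most $L(2N+1)+1\le5\iota^2$ oracle calls. The matrices $W_\ell$ and $\Sigma_\ell$ change by rank-one updates. By maintaining their Cholesky factors, a round takes $O(d^2\iota^2)$ arithmetic operations.

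A subscript $k$, as in $W_{k,\ell}$, denotes the value at the start of round $k$. Define the estimated gap $\hat\Delta_{k,\ell}(x)=\max_{x'\in\mathcal X_k}(x'-x)^\top\hat\theta_{k,\ell}$ and the seminorm
$$\|g\|_{k,\ell}=\max_{x,x'\in\mathcal X_k}\frac{(x-x')^\top g}{\hat\Delta_{k,\ell-1}(x)+\hat\Delta_{k,\ell-1}(x')+2^{-\ell}} .\tag{3}$$
The pair $(x^+,x^-)$ maximizes $(x-x')^\top g-\hat\Delta_{k,\ell-1}(x)-\hat\Delta_{k,\ell-1}(x')$. Hence a probe raises an alarm exactly when $\|g\|_{k,\ell}>1$.

The following lemma plays the role of a confidence set. It says that a level without an alarm is accurate on the current arm set.

**Lemma 1 (Soundness).** *In an oblivious environment with the tuning (2), the event*
$$\mathcal E_1=\Big\{\|\hat\theta_{k,\ell}-\theta^*\|_{k,\ell}\le\tfrac1{10}\ \text{ for all }k\in[K]\text{ and }1\le\ell<\ell_k\Big\}$$
*has probability at least $1-\delta/3$.*

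**Theorem 1.** *Consider an oblivious environment. Let $A=\max_k|\mathcal X_k|\le\infty$ and $m=\min\{d,\ln 2A\}$. With probability at least $1-\delta$, VARP with the tuning (2) satisfies*
$$\mathcal R^K\le c\,d\,\iota^{2.5}\sqrt\Lambda+c\,d\,\iota^3\sqrt{m+\iota}=\tilde O\big(d\sqrt\Lambda+d\sqrt m\big).$$

Since $\Lambda\le K$ and $\mathcal R^K\le2K$, the regret is also $\tilde O(d\sqrt K)$.

**Properties of the probes and their effect on the regret.** Let $H_{k,\ell}=\{s<k:\ell_s=\ell,\ b_s=1\}$. The updates give
$$\hat\theta_{k,\ell}-\theta^*=W_{k,\ell}^{-1}(Z_{k,\ell}-\theta^*),\qquad Z_{k,\ell}=\sum_{s\in H_{k,\ell}}\epsilon_sv_s .\tag{4}$$
Since $W_\ell$ only grows, we also have
$$\|v_s\|_{W_{k,\ell}^{-1}}\le\|v_s\|_{W_{s,\ell}^{-1}}=1\qquad\text{whenever }s\le k\text{ and }\ell_s=\ell .\tag{5}$$

We will see that the regret is at most $\tilde O(d)$ times the $W_\ell$-length of a probe. The error (4) has length $\tilde O(\sqrt{\Lambda+1})$. A probe that matches this length in every direction has length about $\sqrt{d(\Lambda+1)}$, which gives the exponent $1.5$. The probes in (2) match the *covariance* of the error instead, and have length only $\tilde O(\sqrt{\Lambda+d})$.

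Two difficulties arise. The first is that the covariance is unknown, and its estimate influences the matrix $W_\ell$ against which its accuracy is measured. A covering argument would put $d\iota W_\ell$ in place of $\iota W_\ell$ in (2). The next lemma avoids this loss.

**Lemma 2 (Covariance).** *In any environment, with probability at least $1-\delta/10$,*
$$\sum_{s\in H_{k,\ell}}\sigma_s^2v_sv_s^\top\preceq\Sigma_{k,\ell}\qquad\text{for all }k,\ell .\tag{6}$$

The second difficulty is that the noise is not Gaussian, and need not be sub-Gaussian at the scale of its variance. Gaussian probes still control it in every seminorm.

**Lemma 3 (Comparison).** *Let $\Sigma\succ0$ and $v_1,\dots,v_n\in\mathbb R^d$ be fixed. Let $\epsilon_1,\dots,\epsilon_n\in[-1,1]$ be independent and centered. Suppose that $\sum_s\mathbb E[\epsilon_s^2]v_sv_s^\top\preceq\Sigma$, and that $\iota v_sv_s^\top\preceq\Sigma$ for every $s$. Let $\nu$ be a seminorm with $\mathbb P(\nu(G)\le1)\ge1/2$ for $G\sim\mathcal N(0,\Sigma)$. Then:*

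*(i) $\nu(v)\le1.6\|v\|_{\Sigma^{-1}}$ for all $v$;*

*(ii) $\mathbb P\big(\nu(\sum_s\epsilon_sv_s)>28\sqrt\iota\big)\le e^{-\iota}$.*

Finally, we need to bound the total uncertainty and the total squared residual.

**Lemma 4 (Potentials).** *In any environment and for any tuning, $\ln\det W_{k,\ell}\le2d\ln K$ for all $k\le K+1$ and $\ell\in[L]$. Moreover, the event*
$$\mathcal E_2=\Big\{\sum_{k:\ell_k=\ell}u_k\le12d\iota\ \text{ for all }\ell\in[L],\qquad\sum_{\ell=1}^La_{K+1,\ell}\le8\Lambda+6\iota\Big\}$$
*has probability at least $1-\delta/3$.*

The four lemmas are proved in Appendix A.

### 3.1 Proof of Theorem 1

We first reduce the regret to the size of the probes. Define
$$\omega_{k,\ell}(g)=\sup_{x\in\mathcal X_k\setminus\{0\}}\frac{|x^\top g|}{\|x\|_{W_{k,\ell}^{-1}}}\le\|g\|_{W_{k,\ell}},$$
where an empty supremum is zero. Let $\beta_\ell$ be the largest value of $\omega_{k,\ell}(g)$ over all rounds $k$ and all level-$\ell$ probes $g$ of round $k$. For the analysis, we regard all $KLN$ probes as drawn, whether or not they are used.

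**Proposition 1.** *In any environment and for any tuning, on $\mathcal E_1\cap\mathcal E_2$,*
$$\mathcal R^K\le2+96\,d\iota\sum_{\ell=1}^L\beta_\ell .$$

*Proof.* Fix $k$, drop it from the gaps, and let $x^*$ be an optimal arm. We claim that
$$|\hat\Delta_\ell(x)-\Delta(x)|\le\tfrac12\Delta(x)+2^{-\ell}\qquad\text{for all }x\in\mathcal X_k,\ 0\le\ell<\ell_k .\tag{7}$$
For $\ell=0$, this holds because $\hat\Delta_0=0$ and $\Delta\le2$.

Suppose that (7) holds for $\ell-1$, where $1\le\ell<\ell_k$, and put $e=\hat\theta_{k,\ell}-\theta^*$. For the pair $(x,x^*)$, the denominator in (3) is at most $\frac32\Delta(x)+5\cdot2^{-\ell}$. So $\mathcal E_1$ gives
$$|(x-x^*)^\top e|\le\tfrac3{20}\Delta(x)+\tfrac12\,2^{-\ell}.$$
It follows that
$$0\le\hat\Delta_\ell(x^*)=\max_x\{(x-x^*)^\top e-\Delta(x)\}\le\tfrac12\,2^{-\ell}.$$
The identity $\hat\Delta_\ell(x)-\Delta(x)=\hat\Delta_\ell(x^*)+(x^*-x)^\top e$ now proves (7).

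If $\ell_k=L+1$, then $\hat\Delta_L(x_k)=0$, so $\Delta(x_k)\le2^{1-L}\le2/K$.

Otherwise, let $\ell=\ell_k$ and let $g$ be the probe that raised the alarm. By (7) at level $\ell-1$, then (1), then the choice of $x_k$,
$$\begin{aligned}\Delta(x_k)&\le2\hat\Delta_{\ell-1}(x_k)+4\cdot2^{-\ell}\\&\le4\big(\hat\Delta_{\ell-1}(x^+)+\hat\Delta_{\ell-1}(x^-)+2^{-\ell}\big)\\&<4(x^+-x^-)^\top g\le8\beta_\ell u_k .\end{aligned}$$
Summing over $k$ and using $\mathcal E_2$ completes the proof. ∎

It remains to bound $\beta_\ell$. Condition on the past at the start of round $k$, and omit the subscripts $k,\ell$. By (2), a probe is distributed as a sum $g_1+g_2$ of independent centered Gaussians. Their covariances are constant multiples of $\iota W^{-1}SW^{-1}$ and $\iota^2W^{-1}$.

By (5), $\operatorname{tr}(W^{-1}S)\le a$, so
$$\mathbb E\,\omega(g_1)\le\mathbb E\|g_1\|_W\le c\sqrt{\iota a}.$$
Next, $\omega(g_2)$ is at most $\|g_2\|_W$. It is also the largest absolute value of at most $A$ centered Gaussians, each with standard deviation at most $c\iota$. Hence $\mathbb E\,\omega(g_2)\le c\iota\sqrt m$.

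The map $\xi\mapsto\omega(\Gamma^{1/2}\xi)$ has Lipschitz constant at most
$$\|W^{1/2}\Gamma W^{1/2}\|^{1/2}\le c(\sqrt{\iota a}+\iota).$$
Apply Lemma 6(d) with $t=\sqrt{2(\iota+\ln N)}$ to each of the $KLN$ probes. With probability at least $1-KLe^{-\iota}\ge1-\delta/3$,
$$\beta_\ell\le c\iota\big(\sqrt{a_{K+1,\ell}}+\sqrt{m+\iota}\big)\qquad\text{for all }\ell .$$
On $\mathcal E_2$, the Cauchy–Schwarz inequality and $L\le\iota$ give
$$\sum_\ell\sqrt{a_{K+1,\ell}}\le\sqrt{\iota(8\Lambda+6\iota)} .\tag{8}$$
Thus $\sum_\ell\beta_\ell\le c\iota^{1.5}\sqrt\Lambda+c\iota^2\sqrt{m+\iota}$. Proposition 1, together with Lemmas 1 and 4, proves the theorem. ∎

## 4 Adaptive Environments

An adaptive environment can align its arms with the realized estimation error, so the probes must cover every direction. More probes allow each one to be shorter. For $q\in[1,d]$, we run Algorithm 1 with
$$N=\lceil2e^q\iota\rceil,\qquad B_\ell=5\sqrt{\iota a_\ell}+21\iota,\qquad\Gamma_\ell=\frac{100B_\ell^2}{q}\,W_\ell^{-1}.\tag{9}$$
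The radius $B_\ell$ comes from the following counterpart of the Freedman-type inequality in [23]. It is proved in Appendix B.

**Lemma 5 (Confidence set).** *In any environment, with probability at least $1-\delta/10$, we have $\|\hat\theta_{k,\ell}-\theta^*\|_{W_{k,\ell}}\le B_{k,\ell}$ for all $k,\ell$.*

**Theorem 2.** *In an adaptive environment, VARP with the tuning (9) makes $O(e^q\iota^2)$ oracle calls per round. With probability at least $1-\delta$,*
$$\mathcal R^K\le c\,d\,\iota^2\sqrt{\frac{d+\iota}{q}}\,\big(\sqrt\Lambda+\iota\big)=\tilde O\Big(d^{1.5}\sqrt{(\Lambda+1)/q}\Big).$$

At $q=1$, this is the rate of [21], and it implies the bound of [16, Theorem 1] up to logarithms. At $q=d$, it is the rate of SAVE. The next theorem shows that the dependence on the number of calls is necessary.

**Theorem 3.** *Let $Q\ge1$ and $\kappa=\ln(40KQ)$. Suppose that $d\ge10^4\kappa$ and $0<\sigma\le1/(6\sqrt{\ln(40K)})$. For every learner that makes at most $Q$ oracle calls per round, there is an adaptive environment with $|r_k|\le1/2$ and $\Lambda\le\sigma^2K$ in which, with probability at least $4/5$,*
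$$\mathcal R^K\ge\frac1{128}\min\Big\{K,\ d^{1.5}\sqrt{\sigma^2K/\kappa}\Big\}.$$

In particular, obliviousness cannot be dropped from Theorem 1 in our oracle model. The proof relies on $O_k$ being unavailable after round $k$. It gives no lower bound for learners that store earlier arm sets and query them again.

### 4.1 Proof of Theorem 2

Fix $k$ and $\ell$, and condition on the past and on $\mathcal X_k$. Put $e=\hat\theta_{k,\ell}-\theta^*$, and omit the subscripts of $W$ and $B$. Suppose that $\|e\|_W\le B$ but $\|e\|_{k,\ell}>1/10$.

By (3), there is a vector $\phi$ with $\phi^\top e>1/10$ and $|\phi^\top g|\le\|g\|_{k,\ell}$ for all $g$. The Cauchy–Schwarz inequality gives $\|\phi\|_{W^{-1}}>1/(10B)$. So for a probe $g$, the variance of $\phi^\top g$ exceeds $1/q$. With $\zeta$ standard normal, each probe raises an alarm with probability at least
$$\mathbb P(|\zeta|>\sqrt q)\ge\frac{e^{-q/2}}{\sqrt{2\pi q}}\ge\frac{e^{-q}}2 .$$
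All $N$ probes therefore pass with probability at most $e^{-\iota}$. Lemma 5 and a union bound give
$$\mathbb P(\mathcal E_1)\ge1-\delta/10-KLe^{-\iota}\ge1-\delta/3.$$

By Lemma 6(d), with probability at least $1-\delta/3$, every probe satisfies
$$\|g\|_W\le\frac{10B}{\sqrt q}\Big(\sqrt d+\sqrt{2(\iota+\ln N)}\Big)\le cB\sqrt{\frac{d+\iota}q},$$
where we used $\ln N\le d+\iota$. On $\mathcal E_2$, inequality (8) gives $\sum_\ell B_{K+1,\ell}\le c\iota(\sqrt\Lambda+\iota)$. Proposition 1 completes the proof. ∎

### 4.2 Proof of Theorem 3

We hide one arm behind a small ball, as in oracle lower bounds for approximating the diameter of a convex body [5]. The hidden arm moves in every round, so that it points along the part of the parameter that has not yet been learned. Set
$$\rho=\sqrt{\kappa/d}\le\frac1{100},\qquad\tau=\min\Big\{\frac1{8\sqrt d},\ \frac{\sigma\sqrt d}{\rho\sqrt K}\Big\}.$$

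**A reference run.** Draw $\theta\sim\mathcal N(0,\tau^2I)$. Run the learner with parameter $\theta$, arm set $\rho\mathbb B$, and independent noise $\tilde\epsilon_k\sim\mathcal N(0,\sigma^2)$. If necessary, extend the learner arbitrarily to all real rewards. The oracle returns $\rho v/\|v\|$, or $0$ if $v=0$.

Let $\mathcal H_k$ be generated by the learner's random draws and the rewards before round $k$. All queries of round $k$ are $\mathcal H_k$-measurable. Given $\mathcal H_k$, we have $\theta\sim\mathcal N(\mu_k,C_k)$, where
$$C_k^{-1}=\tau^{-2}I+\sigma^{-2}\sum_{s<k}x_sx_s^\top,\qquad\mu_k=\sigma^{-2}C_k\sum_{s<k}r_sx_s .\tag{10}$$
Thus $C_k\preceq\tau^2I$. Also $\operatorname{tr}C_k^{-1}\le d/\tau^2+K\rho^2/\sigma^2\le2d/\tau^2$, so
$$\operatorname{tr}C_k\ge d^2/\operatorname{tr}C_k^{-1}\ge d\tau^2/2.$$

Let $\mathcal E$ be the event that the following hold for every $k$:

1. $\tau\sqrt d/2\le\|\theta-\mu_k\|\le2\tau\sqrt d$.
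2. $v^\top(\theta-\mu_k)\le\tau\sqrt{2\kappa}\,\|v\|$ for every query $v$ of round $k$, and for $v=-\mu_k$.
3. $|\tilde\epsilon_k|\le1/4$.

By Lemma 6(d,e), the first condition fails with probability at most $K(e^{-d/2}+e^{-d/64})$. By the Gaussian tail bound, the other two fail with probability at most $K(Q+1)e^{-\kappa}$ and $2Ke^{-1/(32\sigma^2)}$. Each of these three quantities is at most $1/20$.

Hence some fixed $\theta$ satisfies $\mathbb P(\mathcal E\mid\theta)\ge4/5$. Condition 1 at $k=1$ shows that $\|\theta\|\le2\tau\sqrt d\le1/4$.

**The environment.** Take $\theta^*=\theta$ and $\epsilon_k=\tilde\epsilon_k\mathbf 1\{|\tilde\epsilon_k|\le1/4\}$. Compute $\mu_k$ from the actual history by (10), and let
$$\mathcal X_k=\rho\mathbb B\cup\{z_k\},\qquad z_k=\Pi\Big(\frac{\theta-\mu_k}{2\tau\sqrt d}\Big).$$
The oracle breaks ties in favor of the answer for $\rho\mathbb B$. This environment has centered noise, $|r_k|\le1/2$ and $\Lambda\le\sigma^2K$.

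On $\mathcal E$, the projection is inactive and every query satisfies $v^\top z_k\le\rho\|v\|$. By induction over the queries, the actual run then equals the reference run. Moreover $\|\mu_k\|\le4\tau\sqrt d$, so
$$z_k^\top\theta=\frac{\|\theta-\mu_k\|^2}{2\tau\sqrt d}+z_k^\top\mu_k\ge\Big(\frac18-4\rho\Big)\tau\sqrt d,\qquad x_k^\top\theta\le2\rho\tau\sqrt d .$$
Each round therefore has regret at least $(1/8-6\rho)\tau\sqrt d\ge\tau\sqrt d/16$. Substituting $\tau$ proves the theorem. ∎

## 5 Conclusion

We have shown that linear optimization suffices for the optimal variance-adaptive leading term in oblivious environments. We have also determined how the leading term depends on the number of calls to the current oracle in adaptive environments.

Several questions remain. First, we do not know whether an efficient algorithm can reduce the term $d^{1.5}$ in Theorem 1 to $d$ on all arm sets. Second, Lemma 1 needs the noise laws to be fixed in advance, and fixed arm sets alone might be enough. Finally, the same method does not directly apply to linear mixture MDPs, where each observed transition affects the next feature vector.

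# Appendix

## A Proofs for Oblivious Environments

We use the following observation twice. In a round with an alarm, $|\eta_k|\le3$. Also $\mathbb E[\eta_k^2\mid\mathcal F_k]\ge\sigma_k^2$, because $\eta_k-\epsilon_k$ is $\mathcal F_k$-measurable. Since $e^{-t}\le1-0.63t$ on $[0,1]$,
$$\mathbb E[e^{-\gamma\eta_k^2}\mid\mathcal F_k]\le1-0.63\gamma\sigma_k^2\qquad\text{for }0\le\gamma\le1/9 .\tag{11}$$

### A.1 Proof of Lemma 4

Let $\lambda$ be the largest eigenvalue of $W_\ell$ before an update. Then $u_k\ge\|x_k\|/\sqrt\lambda$, so the update has operator norm $\|x_k\|^2/u_k\le\sqrt\lambda$. Hence $\sqrt\lambda$ increases by at most $1/2$ per round, and it never exceeds $1+K/2\le K$. This proves the determinant bound.

Each update multiplies the determinant by $1+u_k\ge2^{u_k}$. Therefore $\sum_{k:\ell_k=\ell}b_ku_k\le2dL$.

For $u\in[0,1]$, convexity gives $\frac12(e^{u/4}+e^{-3u/4})\le1$. So the exponentials of the partial sums of $\sum_{k:\ell_k=\ell}u_k(1/4-b_k)$ form a supermartingale. With probability at least $1-e^{-\iota}$,
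$$\sum_{k:\ell_k=\ell}u_k\le8dL+4\iota\le12d\iota .$$

For the residuals, we use the gradient descent argument of [6]. We have $x_k^\top(\psi_\ell-\theta^*)=\epsilon_k-\eta_k$. An update of $\psi_\ell$ therefore increases $\|\psi_\ell-\theta^*\|^2$ by at most
$$2\eta_k(\epsilon_k-\eta_k)+\eta_k^2\le2\epsilon_k^2-\eta_k^2/2 .$$
Telescoping at each level gives $\sum_\ell a_{K+1,\ell}\le2L+4\sum_k\epsilon_k^2$.

Finally, $\mathbb E[e^{\epsilon_k^2}\mid\mathcal F_k]\le e^{2\sigma_k^2}$. Hence $\sum_k\epsilon_k^2\le2\Lambda+\iota$ with probability at least $1-e^{-\iota}$. The total failure probability is at most $(L+1)e^{-\iota}\le\delta/3$. ∎

### A.2 Proof of Lemma 2

Fix $\ell$, and define
$$\alpha_s=\frac{b_s\sigma_s^2}{18}-\frac{(1-b_s)\eta_s^2}9,\qquad M_k=\sum_{s<k:\ \ell_s=\ell}\alpha_sv_sv_s^\top .$$
Then (6) is equivalent to $M_k\preceq\iota W_{k,\ell}$. Consider the potential
$$\Phi(M,W)=\operatorname{tr}\exp(W^{-1/2}MW^{-1/2})+2d\ln K-\ln\det W .$$
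We show that $\Phi(M_k,W_{k,\ell})$ is a supermartingale by updating its arguments one at a time.

**Updating $M$.** Suppose that $\ell_k=\ell$, and write $W=W_{k,\ell}$. By (11) and convexity,
$$\mathbb E[e^{\alpha_k}\mid\mathcal F_k]\le\tfrac12(1+0.06\sigma_k^2)+\tfrac12(1-0.07\sigma_k^2)\le1 .$$
The matrix $R=W^{-1/2}M_kW^{-1/2}$ and the unit vector $z=W^{-1/2}v_k$ are $\mathcal F_k$-measurable. By Lemma 6(b),
$$\operatorname{tr}e^{R+\alpha_kzz^\top}\le\operatorname{tr}\big(e^Re^{\alpha_kzz^\top}\big)=\operatorname{tr}e^R+(e^{\alpha_k}-1)\,z^\top e^Rz .$$
So this update does not increase $\Phi$ in conditional expectation.

**Updating $W$.** Let $M$ be any symmetric matrix and let $D\succeq0$. Put
$$W_t=W+tD,\qquad R_t=W_t^{-1/2}MW_t^{-1/2},\qquad D_t=W_t^{-1/2}DW_t^{-1/2}.$$
Since $\operatorname{tr}e^{R_t}=\operatorname{tr}\exp(W_t^{-1}M)$, differentiation gives
$$\frac{\mathrm d}{\mathrm dt}\Phi(M,W_t)=-\operatorname{tr}\big((R_te^{R_t}+I)D_t\big)\le0 .$$
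The inequality holds because $xe^x+1\ge0$ for all real $x$. So this update never increases $\Phi$.

By Lemma 4, $\Phi(M_k,W_{k,\ell})$ is at least its trace term, and is therefore nonnegative. Its initial value is $d+2d\ln K\le2dK$. By Lemma 6(a), it stays below $e^\iota$ with probability at least $1-2dKe^{-\iota}$. In that case, $M_k\preceq\iota W_{k,\ell}$ for all $k$. A union bound over $\ell$ finishes the proof. ∎

### A.3 Proof of Lemma 3

Write $\nu(v)=\sup_{\phi\in\mathcal D}|\phi^\top v|$ for a bounded set $\mathcal D$. For each nonzero $\phi\in\mathcal D$,
$$\tfrac12\le\mathbb P(|\phi^\top G|\le1)\le\sqrt{2/\pi}\,/\,\|\phi\|_\Sigma .$$
Thus $\|\phi\|_\Sigma\le1.6$, which proves (i).

Let $p=2\iota\ge10$. By (i), the map $\xi\mapsto\nu(\Sigma^{1/2}\xi)$ is $1.6$-Lipschitz. By Lemma 6(d), $\nu(G)$ is stochastically dominated by $1+1.6|\zeta|$, where $\zeta$ is standard normal. Hence
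$$(\mathbb E\,\nu(G)^p)^{1/p}\le1+1.6\sqrt p\le2\sqrt p .$$

Let $Z=\sum_s\epsilon_sv_s$. Take independent random signs $\xi_s$ and independent standard normal variables $\zeta_s$. Symmetrization, followed by Jensen's inequality with $\mathbb E|\zeta_s|=\sqrt{2/\pi}$, gives
$$\mathbb E\,\nu(Z)^p\le2^p\,\mathbb E\,\nu\Big(\sum_s\xi_s\epsilon_sv_s\Big)^p\le(2\pi)^{p/2}\,\mathbb E\,\nu\Big(\sum_s\zeta_s\epsilon_sv_s\Big)^p .$$
Given $(\epsilon_s)$, the last sum is a centered Gaussian with covariance $T=\sum_s\epsilon_s^2v_sv_s^\top$. Let $\lambda$ be the largest eigenvalue of $\Sigma^{-1/2}T\Sigma^{-1/2}$. By Jensen's inequality, adding an independent $\mathcal N(0,\lambda\Sigma-T)$ vector can only increase the conditional moment. Therefore
$$\mathbb E\,\nu(Z)^p\le(2\pi)^{p/2}\,\mathbb E[\lambda^\iota]\;\mathbb E\,\nu(G)^p .$$

The matrices $Y_s=\iota\epsilon_s^2\Sigma^{-1/2}v_sv_s^\top\Sigma^{-1/2}$ satisfy $0\preceq Y_s\preceq I$ and $\sum_s\mathbb EY_s\preceq\iota I$. Lemma 6(c) and $\ln d\le\iota$ give
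$$\mathbb Ee^{\iota\lambda}\le de^{(e-1)\iota}\le e^{e\iota}.$$
Since $\lambda\le e^{\lambda-1}$, we obtain $\mathbb E\lambda^\iota\le e^{(e-1)\iota}$. Altogether,
$$(\mathbb E\,\nu(Z)^p)^{1/p}\le\sqrt{2\pi}\,e^{(e-1)/2}\cdot2\sqrt{2\iota}\le16.8\sqrt\iota .$$
By Markov's inequality, the probability in (ii) is at most $(16.8/28)^{2\iota}=0.36^\iota\le e^{-\iota}$. ∎

### A.4 Proof of Lemma 1

Fix $k$ and $\ell$.

**Independence.** Generate the coins and the standard Gaussian vectors behind all probes in advance. Take two independent sequences $(U_s)$ and $(U'_s)$ of independent uniform variables. Let the noise of round $s$ be $F_s(x_s,U_s')$ if $(\ell_s,b_s)=(\ell,1)$, and $F_s(x_s,U_s)$ otherwise. The triple $(x_s,\ell_s,b_s)$ is determined without using $U_s$ or $U'_s$, so the law of the run is unchanged.

Let $\mathcal G$ be generated by all these variables, except for the sequence $(U'_s)$ and the Gaussian vectors of level $\ell$ in round $k$. We claim that, at the start of every round $s\le k$, the following are $\mathcal G$-measurable:

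- the entire state of levels $1,\dots,\ell-1$;
- the variables $W_\ell$, $S_\ell$, $a_\ell$ and $\psi_\ell$.

This follows by induction on $s$. Apart from the Gaussian vectors and the fixed oracle $O_s$, the tests at levels up to $\ell$ read only the listed variables. In particular, they do not read $y_\ell$. So for $s<k$, $\mathcal G$ determines whether $\ell_s\le\ell$, and in that case it determines $\ell_s$ and $x_s$. A reward generated from $U'_s$ enters only $y_\ell$. A round with $\ell_s>\ell$ changes none of the listed variables.

Consequently, $H_{k,\ell}$ and the pairs $(v_s,\sigma_s^2)$ for $s\in H_{k,\ell}$ are $\mathcal G$-measurable. So are $W=W_{k,\ell}$, $\Sigma=\Sigma_{k,\ell}$, the seminorm (3), and the event $\mathcal C$ that (6) holds for this pair $(k,\ell)$.

Given $\mathcal G$, the variables $(\epsilon_s)_{s\in H_{k,\ell}}$ are independent and centered, with variances $\sigma_s^2$. The $N$ probes of level $\ell$ in round $k$ are conditionally independent, with law $\mathcal N(0,\Gamma_{k,\ell})$.

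**Soundness.** Define $\nu(v)=300\sqrt\iota\,\|W^{-1}v\|_{k,\ell}$. By (2), a probe passes with conditional probability $\pi=\mathbb P(\nu(G)\le1\mid\mathcal G)$, where $G\sim\mathcal N(0,\Sigma)$.

If $\pi<1/2$, then all $N$ probes pass with conditional probability at most $2^{-2\iota}\le e^{-\iota}$.

If $\pi\ge1/2$ and $\mathcal C$ holds, then Lemma 3 applies, because (5) gives $\iota v_sv_s^\top\preceq\iota W\preceq\Sigma$. We use (4) and $\Sigma\succeq I$. With conditional probability at least $1-e^{-\iota}$,
$$\|\hat\theta_{k,\ell}-\theta^*\|_{k,\ell}\le\frac{\nu(Z_{k,\ell})+\nu(\theta^*)}{300\sqrt\iota}\le\frac{28\sqrt\iota+1.6}{300\sqrt\iota}\le\frac1{10}.$$

Hence the probability that $\mathcal C$ holds and the pair $(k,\ell)$ violates $\mathcal E_1$ is at most $e^{-\iota}$. Lemma 2 and a union bound give $\mathbb P(\mathcal E_1^c)\le\delta/10+KLe^{-\iota}\le\delta/3$. ∎

### A.5 Miscellaneous Lemmas

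**Lemma 6.** *The following are standard. Here $\xi$ is a standard Gaussian vector and $\zeta$ is a standard normal variable.*

*(a) (Ville.) A nonnegative supermartingale $(Y_k)$ satisfies $\mathbb P(\sup_kY_k\ge t)\le\mathbb EY_1/t$ for $t>0$.*

*(b) (Golden–Thompson.) Symmetric matrices $X$ and $Y$ satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*

*(c) ([19, Lemmas 3.4 and 5.8].) Independent random matrices with $0\preceq Y_s\preceq I$ satisfy*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_sY_s\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_s\mathbb EY_s\Big).$$

*(d) ([4, Theorems 5.6 and 10.17].) Let $f$ be $\lambda$-Lipschitz and let $t\ge0$. Then $\mathbb P(f(\xi)>\mathbb Ef(\xi)+\lambda t)\le e^{-t^2/2}$. If $\mathbb P(f(\xi)\le M)\ge1/2$, then also $\mathbb P(f(\xi)>M+\lambda t)\le\mathbb P(\zeta>t)$.*

*(e) ([17, Lemma 1].) For nonnegative weights $w_i$ and $t>0$,*
$$\mathbb P\Big(\sum_iw_i\xi_i^2<\sum_iw_i-2\|w\|\sqrt t\Big)\le e^{-t}.$$

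## B Proofs for Adaptive Environments

### B.1 Proof of Lemma 5

We use the hyperbolic cosine potential of Pinelis [18]. Fix $\ell$ and $\lambda\in(0,1/5]$, and omit $\ell$ from the subscripts. We claim that
$$Y_k=\cosh\big(\lambda\|Z_k\|_{W_k^{-1}}\big)\,e^{-\lambda^2a_k}$$
is a supermartingale.

Consider a round with $\ell_k=\ell$. Let $n(t)=\|Z_k+tv_k\|_{W_k^{-1}}$ and $f(t)=\cosh(\lambda n(t))$. The function $f$ is smooth, being a power series in $n^2$. Wherever $n>0$, we have $n''\ge0$, and (5) gives $(n')^2+nn''=1$.

Using $\sinh x\le x\cosh x$ for $x\ge0$, we obtain $f''\le\lambda^2f$ at these points, and hence everywhere by continuity. Also $f\le e^\lambda f(0)$ on $[-1,1]$. By Taylor's theorem,
$$\mathbb E[f(\epsilon_k)\mid\mathcal F_k]\le f(0)\,(1+0.62\lambda^2\sigma_k^2).$$
If $b_k=1$, the accompanying increase of $W$ can only decrease the norm. If $b_k=0$, only the exponential factor of $Y_k$ changes, and (11) applies with $\gamma=\lambda^2$. Averaging over the coin proves the claim.

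Apply Lemma 6(a) for each level and each $\lambda\in\{2^{-j}/5:0\le j\le L\}$. With probability at least $1-L(L+1)e^{-\iota}\ge1-\delta/10$, for all these choices and all $k$,
$$\|Z_k\|_{W_k^{-1}}\le\lambda a_k+2\iota/\lambda .$$
Let $\lambda^*=\min\{1/5,\sqrt{\iota/a_k}\}$. Since $a_k\le9K$, the grid contains a point of $[\lambda^*/2,\lambda^*]$. That point gives $\|Z_k\|_{W_k^{-1}}\le5\sqrt{\iota a_k}+20\iota$. By (4) and $W_k\succeq I$,
$$\|\hat\theta_k-\theta^*\|_{W_k}\le\|Z_k\|_{W_k^{-1}}+1\le B_k .\qquad∎$$
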